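\documentclass[3p]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newdefinition{definition}{Definition}

\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathsf{T}}

\begin{document}

\begin{frontmatter}
\title{The independence structure of Tree Pólya Splitting distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
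A Tree Pólya Splitting distribution shares a random total among several categories along a partition tree. Valiquette et al.\ showed that the sign of the covariance between two categories is decided at their lowest common ancestor, and left open the graphical model of these distributions. In this article, we determine all marginal and conditional independences between subvectors when the splits are multinomial or Dirichlet-multinomial. For every tree, every parameter value and every distribution of the total, they are exactly those encoded by an explicit bi-directed graph. No genericity, moment or support condition is required. The graphs that occur are precisely the cographs. Hypergeometric splits can violate this description, but we obtain the undirected graphical model for the whole class, these splits included. Apart from one degenerate case, which is also solved, it is a disjoint union of complete graphs.
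\end{abstract}
\end{frontmatter}

\section*{Introduction}

When the abundances of several species are modeled jointly, one usually wants to know which of them are dependent, and whether a dependence persists once other species have been observed. It is therefore useful to know in advance which answers a given family of distributions is able to give.

The sums and shares model of \cite{JM} and the Pólya Splitting distributions of \cite{PFD} divide a random total by means of a single Pólya distribution. Their undirected graphical model is either empty or complete, and the empty graph corresponds to a binomial, Poisson or negative binomial total suited to the split \cite{PF,Pey}. Characterizations of this kind go back at least to \cite{Bol}. A similar dichotomy is studied for exchangeable vectors in \cite{Sad}.

Valiquette, Peyhardi, Marchand, Toulemonde and Mortier \cite{VPMTM} iterate the splitting along a tree. The resulting \textit{Tree Pólya Splitting} class contains the Dirichlet-tree multinomial \cite{Den}. Their main result on dependence (Propositions 12 and 13 there) is a covariance formula, by which the sign of $\mathrm{Cov}(Y_i,Y_j)$ depends only on the lowest common ancestor of $i$ and $j$. They observe in an example that a null covariance can be a true independence, and they raise the problem of finding the graphical models of the class. The covariance formula has since been extended to zero-inflated splits \cite{Mou}. The graphical problem is recalled as a direction for research in \cite{DK}, where other count distributions are built from a prescribed graph. To our knowledge, it has not been solved beyond the case of a single split.

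In this article, we pass from covariances to the complete independence structure. Suppose that all splits are multinomial or Dirichlet-multinomial, as is necessarily the case when the total is unbounded. We give a necessary and sufficient condition, read on the tree, for any two subvectors to be independent given any third one. In graphical terms, each of these distributions is faithful to its bi-directed graph \cite{Kau,DR}. Faithfulness is often available only outside an exceptional set of parameters, although it is known without exception for some binary and Gaussian models whose graph is a tree \cite{BGM,MR}. Here there is no exceptional set, even though the distribution of the total is an infinite-dimensional parameter. The difficulty lies in the variables that are neither tested nor conditioned on. Summing them out destroys the product form of the probability mass function (p.m.f.), and one must show that this never creates an accidental independence.

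Section \ref{sec:def} recalls the model and its covariance formula. Section \ref{sec:ind} states the main theorem, translates it in terms of the parameters and identifies the graphs that can occur. Section \ref{sec:pgm} gives the undirected graphical model for all three types of splits. The running example of \cite{VPMTM} illustrates the results, and the proofs are collected in the Appendix.

\section{Tree Pólya Splitting distributions}\label{sec:def}

This section fixes the notations, which mostly follow \cite{VPMTM}, and lists the known properties that we use.

\subsection{Definitions and notations}

Let $\Omega=\{1,\dots,J\}$ with $J\ge2$. For $\y\in\N^J$ and $A\subseteq\Omega$, write $\y_A=(y_j)_{j\in A}$, $\y_{-A}=\y_{\Omega\setminus A}$ and $\abs{\y_A}=\sum_{j\in A}y_j$. The generalized factorial is $(\theta)_{(n,c)}=\prod_{k=0}^{n-1}(\theta+kc)$, abbreviated $(\theta)_n$ for $c=1$ and $(\theta)_{(n)}$ for $c=-1$. The \textit{power series distribution} $\mathcal{PS}^{[c]}(\theta,q)$ has p.m.f.\ proportional to $q^n(\theta)_{(n,c)}/n!$, where $q>0$, and $q<1$ if $c=1$. It is binomial for $c=-1$, Poisson for $c=0$, and the negative binomial $\mathcal{NB}(\theta,q)$ with shape $\theta$ for $c=1$. The Dirac distribution at $n$ is $\mathcal{D}_n$.

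A \textit{partition tree} $\mathfrak{T}$ has root $\Omega$ and leaves $\{1\},\dots,\{J\}$, and the set $\mathfrak{C}_A$ of children of each internal node $A\in\mathfrak{I}$ is a partition of $A$ into at least two parts. The parent of $A$ is $\mathscr{P}(A)$. The smallest node containing $i$ and $j$ is denoted by $i\vee j$. Each internal node carries a type $c_A\in\{-1,0,1\}$ and a positive vector $\bt_A=(\theta_C)_{C\in\mathfrak{C}_A}$. Thus the scalar $\theta_A$ is the weight of $A$ within its parent, whereas $\abs{\bt_A}$ is the total weight of its children.

\begin{definition}[\cite{VPMTM}]
Let $\mathcal{L}$ be a distribution on $\N$ with p.m.f.\ $p$. A vector $\Y$ has the Tree Pólya Splitting distribution $\mathcal{TP}_{\Delta_n}(\mathfrak{T};\bt,\mathbf{c})\underset{n}{\wedge}\mathcal{L}$ if, with $n_A=\abs{\y_A}$,
\begin{equation}\label{eq:pmf}
\PP(\Y=\y)=p(n_\Omega)\prod_{A\in\mathfrak{I}}\frac{n_A!}{(\abs{\bt_A})_{(n_A,c_A)}}\prod_{C\in\mathfrak{C}_A}\frac{(\theta_C)_{(n_C,c_A)}}{n_C!}.
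\end{equation}
\end{definition}

The split at $A$ is hypergeometric, multinomial ($\mathcal{M}$) or Dirichlet-multinomial ($\mathcal{DM}$) for $c_A=-1,0,1$ respectively. We write $N_A=\abs{\Y_A}$, and $M_A$ for the supremum of the support of $N_A$. A hypergeometric split requires integer weights with $\abs{\bt_A}\ge M_A$, and \eqref{eq:pmf} is read as $0$ when some $n_A$ exceeds $M_A$. Such a split can only be present if $\mathcal{L}$ is bounded. In Sections \ref{sec:def} to \ref{sec:pgm}, the trivial case $\mathcal{L}=\mathcal{D}_0$ is excluded.

The following standard facts \cite{PFD,VPMTM} are read directly from \eqref{eq:pmf}.
\begin{itemize}
\item[(F1)] Given $N_A$, the vector $\Y_A$ is independent of $\Y_{-A}$ and is obtained by splitting $N_A$ along the subtree rooted at $A$. Hence, given any event of positive probability determined by $\Y_{-A}$, the vector $\Y_A$ is Tree Pólya Splitting with the same splits. Only the distribution of its total changes.
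\item[(F2)] Several children of $A$ may be grouped into a new node of type $c_A$, whose weight is the sum of theirs, without changing the distribution of $\Y$.
\item[(F3)] If all $c_A\in\{0,1\}$, then $\Y$ is a mixture of multinomials. Each internal node $A$ divides its share among its children in proportions that equal $\bt_A/\abs{\bt_A}$ if $c_A=0$ and are Dirichlet with parameter $\bt_A$ if $c_A=1$. These vectors of proportions and $N_\Omega$ are mutually independent.
\item[(F4)] If $N_A\sim\mathcal{PS}^{[c_A]}(\abs{\bt_A},q)$, then the vectors $\Y_C$, $C\in\mathfrak{C}_A$, are mutually independent and $N_C\sim\mathcal{PS}^{[c_A]}(\theta_C,q)$.
\end{itemize}

\subsection{Factorial moments and covariance}

Suppose that all $c_A\in\{0,1\}$, and let $\mu_r\in[0,\infty]$ be the $r$-th factorial moment of $\mathcal{L}$. For $A\in\mathfrak{I}$, let $A=A_0,A_1,\dots,A_L=\Omega$ be the path from $A$ to the root. By (F3), or Corollary 11 of \cite{VPMTM},
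\begin{equation}\label{eq:nu}
\nu_r(A):=\frac{\E[(N_A)_{(r)}]}{(\abs{\bt_A})_{(r,c_A)}}
=\frac{\mu_r}{(\abs{\bt_A})_{(r,c_A)}}\prod_{k=1}^{L}\frac{(\theta_{A_{k-1}})_{(r,c_{A_k})}}{(\abs{\bt_{A_k}})_{(r,c_{A_k})}}.
\end{equation}
When $\mu_2<\infty$, the covariance formula of \cite{VPMTM} can be written as
\begin{equation}\label{eq:cov}
\mathrm{Cov}(Y_i,Y_j)=\E[Y_i]\,\E[Y_j]\left(\frac{\nu_2(S)}{\nu_1(S)^2}-1\right),\qquad S=i\vee j.
\end{equation}

\section{Independence structure}\label{sec:ind}

In this section, we show that common ancestors govern every independence statement about $\Y$. As usual, $X\ind X'\mid\Y_K$ means that $X$ and $X'$ are independent given each value of $\Y_K$ of positive probability.

\subsection{Marginal and conditional independence}

\begin{definition}[Free node and dependence graph]
An internal node $A$ is \textit{free} if $N_A\sim\mathcal{PS}^{[c_A]}(\abs{\bt_A},q)$ for some $q$. The \textit{dependence graph} $\mathcal{G}$ has vertex set $\Omega$, and two vertices $i\ne j$ are adjacent when $i\vee j$ is not free.
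\end{definition}

By (F4), a free node makes its children independent. Our main result is that every independence in the model, marginal or conditional, comes from this mechanism.

\begin{theorem}\label{thm:main}
Let $\Y\sim\mathcal{TP}_{\Delta_n}(\mathfrak{T};\bt,\mathbf{c})\underset{n}{\wedge}\mathcal{L}$ with $c_A\in\{0,1\}$ for all $A\in\mathfrak{I}$. For disjoint sets $I,I',K\subseteq\Omega$ with $I,I'$ nonempty, the following are equivalent:
\begin{itemize}
\item[(a)] $\Y_I\ind\Y_{I'}\mid\Y_K$;
\item[(b)] no path of $\mathcal{G}$ with all its vertices in $I\cup I'\cup K$ joins $I$ to $I'$;
\item[(c)] $\Y_{I\cup K'}\ind\Y_{I'\cup(K\setminus K')}$ for some $K'\subseteq K$.
\end{itemize}
For $I=\{i\}$, $I'=\{j\}$ and $S=i\vee j$, these conditions hold if and only if
\begin{equation}\label{eq:crit}
S\text{ is free, and }i\vee k\text{ is free for every }k\in K\setminus S.
\end{equation}
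\end{theorem}

Condition (b) is the separation rule of bi-directed graphs \cite{Kau,DR}. The implication from (b) to (a) is the corresponding global Markov property, and it is elementary here. The converse is faithfulness, and most of the Appendix is devoted to it.

Taking $K=\emptyset$ shows that $i$ and $j$ are adjacent in $\mathcal{G}$ exactly when $Y_i$ and $Y_j$ are dependent. The bivariate marginals therefore determine all conditional independences, and components that are pairwise independent are mutually independent. Moreover, \eqref{eq:crit} can be restated without the tree: $Y_i\ind Y_j\mid\Y_K$ if and only if $Y_i\ind Y_j$ and no $Y_k$ with $k\in K$ depends on each of them. In particular, conditioning on other species never removes a dependence.

\medskip
\noindent\textbf{Running example}

\noindent Table \ref{tab:ex} gives the ten-variable example of \cite{VPMTM}. Binomial thinning preserves the shape of a negative binomial distribution. Together with (F4), this shows that every internal subsum is negative binomial, with the shape indicated.

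\begin{table}[ht]
\centering\small
\begin{tabular}{|c|c|c|c|c|}
\hline
Node $A$ & Children & Split & Shape of $N_A$ & Free\\
\hline
$\Omega$ & $\{1,2\},\{3\},\{4,\dots,10\}$ & $\mathcal{M}(0.3,0.1,0.6)$ & $10$ & no\\
$\{1,2\}$ & $\{1\},\{2\}$ & $\mathcal{DM}(1.5,1.5)$ & $10$ & no\\
$\{4,\dots,10\}$ & $\{4,5\},\{6,7\},\{8,9,10\}$ & $\mathcal{DM}(3,3.5,3.5)$ & $10$ & yes\\
$\{4,5\}$ & $\{4\},\{5\}$ & $\mathcal{M}(0.5,0.5)$ & $3$ & no\\
$\{6,7\}$ & $\{6\},\{7\}$ & $\mathcal{DM}(0.8,1)$ & $3.5$ & no\\
$\{8,9,10\}$ & $\{8\},\{9,10\}$ & $\mathcal{DM}(1,2.5)$ & $3.5$ & yes\\
$\{9,10\}$ & $\{9\},\{10\}$ & $\mathcal{M}(0.3,0.7)$ & $2.5$ & no\\
\hline
\end{tabular}
\caption{Free nodes of the running example, where $\mathcal{L}=\mathcal{NB}(10,0.95)$.}
\label{tab:ex}
\end{table}

In $\mathcal{G}$, each of the vertices $1,2,3$ is adjacent to all others, and the only remaining edges are $\{4,5\}$, $\{6,7\}$ and $\{9,10\}$. The independence of $Y_6$ and $Y_9$ was noted in \cite{VPMTM}. By Theorem \ref{thm:main}, it survives conditioning on $\Y_K$ if and only if $K\cap\{1,2,3\}=\emptyset$. The variables $Y_6$ and $Y_7$ are dependent given any set of other components.

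\subsection{Free nodes and null covariance}

To apply Theorem \ref{thm:main}, one must recognize the free nodes. For the usual totals this only requires a comparison of parameters.

\begin{proposition}\label{prop:free}
Suppose that all $c_A\in\{0,1\}$. An internal node $A$, with path $A_0,\dots,A_L$ to the root, is free if and only if $\nu_r(A)=\nu_1(A)^r<\infty$ for all $r\ge1$. In particular:
\begin{itemize}
\item If $\mathcal{L}=\mathcal{NB}(\alpha,q)$, then $A$ is free if and only if $c_A=1$ and the two lists
$$\big(\alpha,\ (\theta_{A_{k-1}})_{k\ge1:\,c_{A_k}=1}\big)\quad\text{and}\quad\big(\abs{\bt_A},\ (\abs{\bt_{A_k}})_{k\ge1:\,c_{A_k}=1}\big)$$
coincide up to order.
\item If $\mathcal{L}$ is Poisson, then $A$ is free if and only if $c_{A_0}=\dots=c_{A_L}=0$.
\item If $\mathcal{L}$ is bounded or has an infinite moment, then no node is free.
\end{itemize}
\end{proposition}

By the last point, the Dirichlet-tree multinomial satisfies no marginal or conditional independence between subvectors. By \eqref{eq:cov}, a null covariance is only the condition $r=2$ of Proposition \ref{prop:free}, and this is strictly weaker. For instance, let $J=3$ and $\mathcal{L}=\mathcal{NB}(2,1/2)$. Split $\Omega$ into $S=\{1,2\}$ and $\{3\}$ by $\mathcal{DM}(2,6)$, and split $S$ by $\mathcal{DM}(1/2,1/2)$. Then $\nu_1(S)=1/2$, $\nu_2(S)=1/4$ and $\nu_3(S)=2/15$. Thus $Y_1$ and $Y_2$ are uncorrelated, but they are dependent both marginally and given $Y_3$.

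\subsection{Attainable graphs}

A \textit{cograph} is a graph with no induced path on four vertices. By \cite{CLS}, a graph on $\Omega$ is a cograph if and only if there are a partition tree and a set of marked internal nodes such that $i$ and $j$ are adjacent exactly when $i\vee j$ is marked.

\begin{proposition}\label{prop:cograph}
The dependence graphs of the distributions in Theorem \ref{thm:main} are exactly the cographs. Each of them can be obtained with any prescribed negative binomial total.
\end{proposition}

Together with Theorem \ref{thm:main}, this lists all the independence structures of these distributions. For example, the cycle on four vertices is attainable and the path on four vertices is not.

\section{The undirected graphical model}\label{sec:pgm}

We now allow hypergeometric splits, for which Theorem \ref{thm:main} fails. Consider a single such split with $\bt_\Omega=(1,1,1)$. If $p(0)=1/4$ and $p(2)=3/4$, then $\Y$ is uniform on the binary vectors with even sum, so its components are pairwise independent but not mutually independent. If $p(0)=p(3)=1/2$, then $Y_1=Y_2=Y_3$, so $Y_1$ and $Y_2$ are dependent but independent given $Y_3$. Neither distribution is faithful to a bi-directed graph.

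The graph asked for in \cite{VPMTM} can nevertheless be found for the whole class. It is the undirected graph $\mathcal{H}$ in which $i\neq j$ are non-adjacent when $Y_i\ind Y_j\mid\Y_{-\{i,j\}}$. Call an internal node $A\ne\Omega$ \textit{matched} if $c_A=c_{\mathscr{P}(A)}$ and, when $c_A\neq0$, also $\theta_A=\abs{\bt_A}$. Call the distribution \textit{degenerate} if $c_\Omega=-1$ and $\mathcal{L}$ is concentrated on $\{0,\abs{\bt_\Omega}\}$.

\begin{theorem}\label{thm:undirected}
Let $\Y\sim\mathcal{TP}_{\Delta_n}(\mathfrak{T};\bt,\mathbf{c})\underset{n}{\wedge}\mathcal{L}$ with arbitrary $c_A\in\{-1,0,1\}$, and let $i\ne j$.
\begin{itemize}
\item[(i)] In the non-degenerate case, $i$ and $j$ are non-adjacent in $\mathcal{H}$ if and only if $\mathcal{L}=\mathcal{PS}^{[c_\Omega]}(\abs{\bt_\Omega},q)$ for some $q$ and every node $A\neq\Omega$ containing both is matched. The graph $\mathcal{H}$ is a disjoint union of complete graphs. Their vertex sets are nodes of $\mathfrak{T}$ and index mutually independent subvectors.
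\item[(ii)] In the degenerate case, $i$ and $j$ are non-adjacent in $\mathcal{H}$ if and only if every node $A\ne\Omega$ containing both is matched and, in addition, $p(0)=0$ or $M_{\{i\}}+M_{\{j\}}<\abs{\bt_\Omega}$.
\end{itemize}
\end{theorem}

In case (i) the p.m.f.\ factorizes over $\mathcal{H}$. Hence $\mathcal{H}$ is the smallest undirected graph for which $\Y$ has the global Markov property, even when the support has structural zeros. For a single split, we recover the dichotomy of \cite{PF,Pey}. Every disjoint union of complete graphs occurs, by Theorem \ref{thm:main} and Proposition \ref{prop:cograph}.

\medskip
\noindent\textbf{Running example}

\noindent In Table \ref{tab:ex} the root is multinomial and the total is not Poisson. The graph $\mathcal{H}$ is therefore complete, and it displays none of the independences encoded by $\mathcal{G}$.

\section*{Discussion and perspectives}

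It was anticipated in \cite{VPMTM} that the tree would produce graphs other than the empty and the complete one. Theorem \ref{thm:undirected} confirms this, but shows that the new undirected graphs of non-degenerate distributions only describe independent blocks. The bi-directed graph is more informative, since it captures every independence for multinomial and Dirichlet-multinomial splits. For these splits, learning the independence structure on a given tree amounts to deciding which of at most $J-1$ nodes are free.

Theorem \ref{thm:main} also marks a limit of these models: they cannot represent two species whose association is entirely explained by the abundance of a third. We have not classified the statements with an arbitrary conditioning set in the presence of hypergeometric splits, and we have not considered the zero-inflated splits of \cite{Mou}. The examples of Section \ref{sec:pgm} show that the first of these problems needs more than a bi-directed graph.

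\section*{Appendix - Proofs}

\subsection*{Preliminary lemmas}

In the five lemmas below, all $c_A\in\{0,1\}$ and $\mathcal{L}$ is arbitrary, with $\mathcal{D}_0$ allowed. By (F1), they apply to any subtree, conditionally on variables outside it. For $A\in\mathfrak{I}$, let $\mathcal{F}_A$ consist of $\mathcal{D}_0$ and the distributions $\mathcal{PS}^{[c_A]}(\abs{\bt_A},q)$. Its members are indexed by $\lambda\in[0,\infty)$. They have factorial moments $\lambda^r(\abs{\bt_A})_{(r,c_A)}$ and are determined by them.

The first two lemmas are classical in substance: one is the uniqueness of the solution of Abel's integral equation, and the other is a characterization of the type found in \cite{Bol,PF,Pey}. We include their short proofs.

\begin{lemma}\label{lem:inj}
For nodes $B\subseteq A$, the thinning kernel that gives $N_B$ from $N_A$ is injective on finite signed measures on $\N$.
\end{lemma}

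\begin{proof}
By composition, it suffices to treat a child $B$ of $A$. For a finite signed measure $\xi$, put $\phi(t)=\sum_n\xi(n)(1-t)^n$ on $[0,1]$. By (F3), thinning replaces $\phi(t)$ with $\E[\phi(Dt)]$, where $D$ is a constant in $(0,1)$ or has a beta distribution with parameters $a,b>0$. Suppose that this function vanishes. In the first case, $\phi$ vanishes on $[0,D]$. In the second,
$$\int_0^t\phi(x)x^{a-1}(t-x)^{b-1}\,dx=0,\qquad 0<t\le1.$$
Convolving with $t^{k-b-1}$ for an integer $k>b$ and differentiating $k$ times gives $\phi=0$ on $(0,1)$. In both cases the power series $\phi$ vanishes on an interval, so $\xi=0$.
\end{proof}

\begin{lemma}\label{lem:two}
If $C\neq C'$ are children of $A$ and $N_C\ind N_{C'}$, then the distribution of $N_A$ belongs to $\mathcal{F}_A$.
\end{lemma}

\begin{proof}
Let $c=c_A$ and $h(n)=n!\,\PP(N_C+N_{C'}=n)/(\theta_C+\theta_{C'})_{(n,c)}$. By (F2),
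$$\PP(N_C=r,N_{C'}=s)=h(r+s)\frac{(\theta_C)_{(r,c)}}{r!}\frac{(\theta_{C'})_{(s,c)}}{s!}.$$
Independence gives $h(r+s)=u(r)u'(s)$ for nonnegative sequences $u,u'$. If $h(n)>0$, then $u$ and $u'$ are positive on $\{0,\dots,n\}$, so $h$ is positive on $\{0,\dots,2n\}$. Hence either $N_C+N_{C'}=0$ a.s., or $h$ is positive everywhere. In the latter case $h(n)h(n+2)=u(n)u'(0)u(n+1)u'(1)=h(n+1)^2$, so $h$ is geometric and $N_C+N_{C'}\sim\mathcal{PS}^{[c]}(\theta_C+\theta_{C'},q)$ for some $q$. By (F4), in both cases a member of $\mathcal{F}_A$ has the same thinning as the distribution of $N_A$. We conclude by (F2) and Lemma \ref{lem:inj}.
\end{proof}

Say that a nonnegative sequence $s$ has \textit{order} $(\gamma,l)\in\mathbb{R}\times\N$ if $s(n)/(n^\gamma\log^ln)$ has a limit in $(0,\infty)$, and order $-\infty$ if $s(n)=o(n^{-k})$ for every $k$.

\begin{lemma}\label{lem:order}
Let $B$ be a node and $K\subseteq B$. For $\m\in\N^K$, let $\pi_\m(n)$ be the probability that $\Y_K=\m$ when a total $n$ is split along the subtree rooted at $B$. Then $\pi_\m$ has an order, and this order does not depend on $\m$.
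\end{lemma}

\begin{proof}
We first check that if $s$ and $s'$ have orders and are not identically zero, then their convolution $s*s'$ has an order determined by theirs. Consider the terms $k\le n/2$ of $\sum_ks(k)s'(n-k)$. If $s'$ has order $-\infty$, so does their sum. If $s'$ has order $(\gamma',l')$, their sum is equivalent to $s'(n)\Sigma(n)$, where
$$\Sigma(n)=\sum_{k\le n/2}s(k)(1-k/n)^{\gamma'}.$$
If $s$ is summable, $\Sigma$ has order $(0,0)$ by dominated convergence. If $s$ has order $(-1,l)$, then $\Sigma$ has order $(0,l+1)$, since $(1-k/n)^{\gamma'}=1+O(k/n)$. If $s$ has order $(\gamma,l)$ with $\gamma>-1$, then $\Sigma(n)\sim ns(n)\int_0^{1/2}x^\gamma(1-x)^{\gamma'}dx$ has order $(\gamma+1,l)$. The terms $k>n/2$ are treated symmetrically, and the order of $s*s'$ is the larger of the two orders obtained, in the lexicographic sense.

We now argue by induction on the subtree, noting that $\pi_\m(\abs{\m})>0$. At a leaf, $\pi_\m$ is the constant $1$ if $K$ is empty, and has finite support otherwise. At an internal node $B$, let $\pi^C$ be the sequence associated with the child $C$ and the value $\m_{K\cap C}$. If $c_B=1$, then by \eqref{eq:pmf} the sequence $\pi_\m(n)(\abs{\bt_B})_n/n!$ is the convolution of the sequences $\pi^C(n)(\theta_C)_n/n!$. Since $(\theta)_n/n!$ has order $(\theta-1,0)$, the claim follows.

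If $c_B=0$, then $\pi_\m(n)=\E[\prod_C\pi^C(Z_C)]$, where $(Z_C)$ is multinomial with $n$ trials and probabilities $\theta_C/\abs{\bt_B}$. By Hoeffding's inequality, each $Z_C$ is within $n^{2/3}$ of its mean outside an event of probability $O(\exp(-2n^{1/3}))$. As $0\le\pi^C\le1$, the order of $\pi_\m$ is the sum of the orders of the $\pi^C$, and is $-\infty$ if one of them is.
\end{proof}

The last two lemmas share the following setting. Let $C$ be a child of $\Omega$ and $K\subseteq B:=\Omega\setminus C$. By (F2), we may assume that $B$ is a node. Put $a=\theta_C$, $b=\theta_B$ and $c=c_\Omega$. In (F3), let $D$ be the share of $C$, and let $\bQ=(Q_k)_{k\in K}$ be the shares within $B$ of the leaves in $K$. Then $\bQ$ has positive entries and is independent of $D$. Put
$$\bP=(1-D)\bQ,\qquad V=\abs{\bP},\qquad \bP^\m=\prod_{k\in K}P_k^{m_k},\qquad \m!=\prod_{k\in K}m_k!.$$
Note that $\PP(\Y_K=\0)>0$, because the whole total may be sent to $C$.

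The next proof works with convolution equations, a familiar tool for damage models \cite{Sha}. It rests on the commutation of two convolution operators, which needs justification when the total has a heavy tail.

\begin{lemma}\label{lem:lift}
Let $f$ be bounded on $\N$. If $\E[f(N_\Omega)\mid N_C,\Y_K]$ is a.s.\ a function of $\Y_K$ alone, then $f(N_\Omega)$ is a.s.\ constant.
\end{lemma}

\begin{proof}
Write $\kappa(\Y_K)$ for this conditional expectation. After an affine change of $f$, we have $\kappa(\0)=0$ and $\abs{f}\le1$. It suffices to prove that $\kappa(\Y_K)=0$ a.s. Indeed, then $\E[f(N_\Omega)\mid N_C]=0$, and Lemma \ref{lem:inj} applies to the signed measure $fp$. Suppose on the contrary that $\PP(\Y_K=\m)>0$ and $\delta:=\kappa(\m)\ne0$ for some $\m$. Replacing $f$ with $-f$ if necessary, we take $\delta>0$.

With $\pi_\m$ as in Lemma \ref{lem:order}, define
$$h(n)=\frac{n!\,p(n)}{(a+b)_{(n,c)}},\qquad v(w)=\frac{(b)_{(w,c)}}{w!},\qquad g_\m=v\pi_\m,\qquad (\T_gu)(r)=\sum_{w\ge0}g(w)u(r+w).$$
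Then
$$\PP(N_C=r,N_B=w,\Y_K=\m)=\frac{(a)_{(r,c)}}{r!}\,h(r+w)g_\m(w),$$
and likewise with $\0$ in place of $\m$. Thus $\T_{g_\0}h$ and $\T_{g_\m}h$ are finite, $\T_{g_\m}h$ is not identically zero, and the hypothesis gives, at every $r\in\N$,
\begin{equation}\label{eq:conv}
\T_{g_\0}(hf)=0,\qquad \T_{g_\m}(hf)=\delta\,\T_{g_\m}h.
\end{equation}
Assume for a moment that
\begin{equation}\label{eq:fubini}
(\T_{g_\0*g_\m}h)(r)<\infty\quad\text{for all }r\in\N.
\end{equation}
Fubini's theorem and $g_\0(0)=1$ then yield
$$0=\T_{g_\m}\T_{g_\0}(hf)=\T_{g_\0}\T_{g_\m}(hf)=\delta\,\T_{g_\0}\T_{g_\m}h\ge\delta\,\T_{g_\m}h,$$
which is a contradiction. In each of the three cases below, we prove \eqref{eq:fubini} or reach a contradiction directly.

\smallskip
\noindent\textit{Case 1: $c=1$ and $g_\0$ is summable.} By Lemma \ref{lem:order}, $g_\m$ is summable too. Both sequences are bounded by $v$, which has order $(b-1,0)$, so
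$$(g_\0*g_\m)(n)\le\big(\|g_\0\|_1+\|g_\m\|_1\big)\max_{n/2\le w\le n}v(w)=O(v(n)).$$
Since $(\T_vh)(r)=r!\,\PP(N_C=r)/(a)_r$ is finite, \eqref{eq:fubini} holds.

\smallskip
\noindent\textit{Case 2: $c=1$ and $g_\0$ is not summable.} By Lemma \ref{lem:order}, $g_\m(w)/g_\0(w)$ tends to a limit $\ell\in(0,\infty)$. From \eqref{eq:conv} and $\abs{f}\le1$,
$$\delta\,\T_{g_\m}h=\T_{g_\m-\ell g_\0}(hf)\le\T_{\abs{g_\m-\ell g_\0}}h.$$
Hence $\T_eh\le0$ for $e=\delta g_\m-\abs{g_\m-\ell g_\0}$. As $e(w)\sim\delta g_\m(w)$ and $g_\m$ is not summable, there is $w_0$ such that $e(w)\ge0$ for $w>w_0$ and $\sigma:=\sum_{w\le w_0}e(w)>0$. Therefore
$$\sum_{w\le w_0}e(w)h(r+w)\le0,\qquad r\in\N.$$
Choose $t\in(0,1)$ with $(t^{-w_0}-1)\sum_{w\le w_0}\abs{e(w)}\le\sigma/2$. For an integer $R\ge w_0$, multiply the last inequality by $t^{\abs{r-R}}$ and sum over $r$. The sum converges absolutely because $h$ grows at most polynomially. The coefficient of $h(n)$ in it is
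$$\sum_{w\le\min(n,w_0)}e(w)\,t^{\abs{n-w-R}}.$$
This is at least $(\sigma/2)t^{\abs{n-R}}$ for $n\ge w_0$, and is $O(t^R)$ for $n<w_0$. It follows that $h(R)=O(t^R)$. Since $g_\0*g_\m\le v*v$ grows at most polynomially, \eqref{eq:fubini} holds.

\smallskip
\noindent\textit{Case 3: $c=0$.} Normalize the weights so that $a+b=1$. Let $G(z)=\sum_np(n)z^n$ and $G_f(z)=\sum_nf(n)p(n)z^n$, and let $\rho\ge1$ be the radius of convergence of $G$. If $\rho=\infty$, then \eqref{eq:fubini} holds because $(\T_{v*v}h)(r)=G^{(r)}(2b)$. Suppose that $\rho<\infty$.

Put $d=\abs{\m}$. By (F3), $g_\m(w)=\E[\bP^\m(b-V)^{w-d}]/(\m!\,(w-d)!)$ for $w\ge d$, and $g_\m(w)=0$ for $w<d$. Thus
$$\T_{g_\m}(hf)(r)=\E\big[\bP^\m G_f^{(r+d)}(b-V)\big]/\m!,$$
with similar expressions for the other terms of \eqref{eq:conv}. Let $v_0\le v_1\le b<1$ be the essential infimum and supremum of $V$. The two functions
$$y\mapsto\E[G_f(y-V)],\qquad y\mapsto\E\big[\bP^\m\,(G_f^{(d)}-\delta G^{(d)})(y-V)\big]$$
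are analytic on $(v_1-\rho,v_0+\rho)$. This interval contains $b$, where all their derivatives vanish by \eqref{eq:conv}. They therefore vanish on the whole interval.

Let $V'$ be a copy of $V$, independent of $\bP$. Fix $y$ with $v_0+v_1<y<2v_0+\rho$, which is possible since $v_1<\rho$, and put $X=y-V-V'$. Both $y-V$ and $y-V'$ lie in $(v_1-\rho,v_0+\rho)$. Moreover $\abs{X}\le y-2v_0<\rho$, and $y-2v_0$ is the essential supremum of $X$. Averaging over $\bP$ first, and then over $V'$ first, gives the two equalities
$$\delta\,\E[\bP^\m G^{(n)}(X)]=\E[\bP^\m G_f^{(n)}(X)]=0,\qquad n\ge d.$$
Let $x_1=\max(0,2v_1-y)$. Then $X\ge-x_1$ and $x_1<y-2v_0$. Choose $x_2\in(x_1,y-2v_0)$, so that $\eta:=\E[\bP^\m\mathbf{1}\{X\ge x_2\}]>0$. The function $G^{(n)}$ is nonnegative and nondecreasing on $[0,\rho)$, and $\abs{G^{(n)}(x)}\le G^{(n)}(\abs{x})$. Hence
$$0=\E[\bP^\m G^{(n)}(X)]\ge\eta\,G^{(n)}(x_2)-G^{(n)}(x_1),\qquad n\ge d.$$
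Multiply by $z^n/n!$, with $\rho-x_2<z<\rho-x_1$, and sum over $n\ge d$. By Tonelli's theorem, $\sum_np(n)(x_2+z)^n<\infty$. This contradicts $x_2+z>\rho$.
\end{proof}

\begin{lemma}\label{lem:scale}
Let $A\subseteq C$ be an internal node. If the distribution of $N_A$ given each value of $\Y_K$ belongs to $\mathcal{F}_A$, then $N_A\ind\Y_K$.
\end{lemma}

\begin{proof}
We may assume that $K\neq\emptyset$. Whenever $p_\m:=\PP(\Y_K=\m)>0$, we have $\E[(N_A)_{(r)}\mid\Y_K=\m]=\lambda_\m^r(\abs{\bt_A})_{(r,c_A)}$ for some $\lambda_\m\ge0$. We must show that $\lambda_\m=\lambda_\0$.

Let $U\in(0,1]$ be the share of $A$ within $C$, and put $\omega_r=(\abs{\bt_A})_{(r,c_A)}/\E[U^r]$. By (F1) and (F3),
\begin{equation}\label{eq:F1}
F(r,\m):=\E\big[(N_C)_{(r)}\mathbf{1}\{\Y_K=\m\}\big]=p_\m\lambda_\m^r\omega_r.
\end{equation}
Since $\E[U]\E[U^r]\le\E[U^{r+1}]\le\E[U^r]$, the ratio $\omega_{r+1}/\omega_r$ lies between $\abs{\bt_A}$ and $(\abs{\bt_A}+r)/\E[U]$. With $d=\abs{\m}$, it follows that
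\begin{equation}\label{eq:omega}
(\omega_{r+d}/\omega_r)^{1/r}\to1\quad\text{as }r\to\infty.
\end{equation}
Next, let $\psi_n(t)=\sum_{s\ge n}p(s)(s)_{(n)}(1-t)^{s-n}$, which is nonincreasing on $[0,1]$. The multinomial representation (F3) gives
\begin{equation}\label{eq:F2}
\m!\,F(r,\m)=\E\big[D^r\bP^\m\psi_{r+d}(V)\big].
\end{equation}

Given $\bQ$, both $D^d$ and $D^r\psi_{r+d}((1-D)\abs{\bQ})$ are nondecreasing functions of $D$. Chebyshev's association inequality and $\bP^\m\le1$ yield
$$F(r+d,\0)\ge\E[D^d]\,\E[D^r\psi_{r+d}(V)]\ge\E[D^d]\,F(r,\m).$$
Taking $r$-th roots and using \eqref{eq:F1} and \eqref{eq:omega}, we get $\lambda_\m\le\lambda_\0$ for every $\m$.

For the reverse inequality we may assume that $\lambda_\0>0$. Summing \eqref{eq:F1} over $\m$ gives
$$0<F(n,\0)\le\E[(N_C)_{(n)}]=\E[D^n]\psi_n(0)\le\lambda_\0^n\omega_n=F(n,\0)/p_\0.$$
Let $\PP_n$ be the probability with density $D^n/\E[D^n]$, and let $W_n=\psi_n(V)/\psi_n(0)\in[0,1]$. By \eqref{eq:F2} and the last display, $\E_n[W_n]\ge p_\0$.

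Under $\PP_n$, the vector $\bQ$ keeps its distribution. The variable $1-D$ is a positive constant if $c=0$. If $c=1$, it is beta with parameters $b$ and $a+n$, so $n(1-D)$ converges in distribution to a gamma variable. Hence there is $\varepsilon>0$ such that $\PP_n(\bP^\m<\varepsilon n^{-d})\le p_\0/2$ for all large $n$. For those $n$, we have $\E_n[\bP^\m W_n]\ge\varepsilon n^{-d}p_\0/2$, and \eqref{eq:F2} gives
$$\m!\,F(n-d,\m)=\E[D^n]\psi_n(0)\,\E_n[\bP^\m W_n]\ge\frac{\varepsilon p_\0}{2n^d}\,F(n,\0).$$
Taking $n$-th roots, we get $\lambda_\m\ge\lambda_\0$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}

\noindent\textit{Step 1: moving an independence up the tree.} Let $C$ be a child of a node $A$, let $X$ be a function of $\Y_{-A}$, and let $K$ be any set disjoint from $C$. We claim that
\begin{equation}\label{eq:up}
N_C\ind X\mid\Y_K\quad\Longrightarrow\quad N_A\ind X\mid\Y_{K\setminus A}.
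\end{equation}
Work conditionally on a value of $\Y_{K\setminus A}$, fix $x$, and put $f(n)=\PP(X=x\mid N_A=n)$, with $f(n)=0$ outside the support of $N_A$. By (F1),
$$\PP(X=x\mid N_C,\Y_{K\cap A})=\E[f(N_A)\mid N_C,\Y_{K\cap A}].$$
The left-hand side depends only on $\Y_{K\cap A}$ by hypothesis. Lemma \ref{lem:lift}, applied to the subtree rooted at $A$, shows that $f(N_A)$ is constant. This proves \eqref{eq:up}.

\smallskip
\noindent\textit{Step 2: $Y_i\ind Y_j\mid\Y_K$ implies \eqref{eq:crit}.} Let $C_i\ni i$ and $C_j\ni j$ be children of $S=i\vee j$, and put $B_0=C_i\cup C_j$. Applying \eqref{eq:up} along the path from $\{i\}$ to $C_i$, and then along the path from $\{j\}$ to $C_j$, we obtain
\begin{equation}\label{eq:base}
N_{C_i}\ind N_{C_j}\mid\Y_{K\setminus B_0}.
\end{equation}
By (F2), we may treat $B_0$ as a node. Let $B_1\subset\dots\subset B_s$, with $s\ge0$, be the distinct nodes of the form $i\vee k$ with $k\in K\setminus B_0$. Then $K\subseteq B_s$. For $t<s$, the set $K_t=K\cap(B_{t+1}\setminus B_t)$ is nonempty and is disjoint from the child of $B_{t+1}$ that contains $B_t$. Consider the property
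\begin{center}
$(H_t)$: the distribution of $N_{B_t}$ given each value of $\Y_{K\setminus B_t}$ belongs to $\mathcal{F}_{B_t}$.
\end{center}
Property $(H_0)$ follows from \eqref{eq:base} and Lemma \ref{lem:two}. Suppose that $(H_t)$ holds for some $t<s$. Apply Lemma \ref{lem:scale} to the subtree rooted at $B_{t+1}$, conditionally on each value of $\Y_{K\setminus B_{t+1}}$. This gives
\begin{equation}\label{eq:step}
N_{B_t}\ind\Y_{K_t}\mid\Y_{K\setminus B_{t+1}}.
\end{equation}
Pick $k\in K_t$, and let $C\supseteq B_t$ and $C'\ni k$ be children of $B_{t+1}$. From \eqref{eq:step} we have $N_{B_t}\ind Y_k\mid\Y_{K\setminus B_{t+1}}$, and repeated use of \eqref{eq:up} gives $N_C\ind N_{C'}\mid\Y_{K\setminus B_{t+1}}$. Lemma \ref{lem:two} yields $(H_{t+1})$. Thus $(H_t)$ holds for all $t\le s$, and \eqref{eq:step} holds for all $t<s$.

We now show by downward induction that $N_{B_t}\ind\Y_{K\setminus B_t}$. This is trivial for $t=s$. For $t<s$, by \eqref{eq:step}, the distribution of $N_{B_t}$ given $\Y_{K\setminus B_t}$ is its distribution given $\Y_{K\setminus B_{t+1}}$. By (F1), the latter is a fixed thinning of the distribution of $N_{B_{t+1}}$ given $\Y_{K\setminus B_{t+1}}$, which does not depend on the conditioning value by the induction hypothesis.

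Combined with $(H_t)$, this shows that the unconditional distribution of $N_{B_t}$ belongs to $\mathcal{F}_{B_t}$. No subsum vanishes a.s., since $\mathcal{L}\ne\mathcal{D}_0$. So $B_0,\dots,B_s$ are free. In particular $N_{C_i}\ind N_{C_j}$ by (F4), and $S$ is free by Lemma \ref{lem:two}. This proves \eqref{eq:crit}.

\smallskip
\noindent\textit{Step 3: (a) implies (b).} First, \eqref{eq:crit} implies (b) for $I=\{i\}$ and $I'=\{j\}$. Indeed, let $l\in C_i$ and $k\in(\{j\}\cup K)\setminus C_i$. Then $l\vee k=i\vee k$, and this node is free, since it equals $S$ when $k\in S$. Hence no edge of $\mathcal{G}$ within $\{i,j\}\cup K$ leaves $C_i$.

In general, put $U=I\cup I'\cup K$. By the weak union rule of conditional independence, (a) implies $Y_i\ind Y_j\mid\Y_{U\setminus\{i,j\}}$ for all $i\in I$ and $j\in I'$. By Step 2 and the previous paragraph, no path within $U$ joins $i$ to $j$.

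\smallskip
\noindent\textit{Step 4: (b) implies (c), and (c) implies (a).} For every $U\subseteq\Omega$, the connected components of the induced graph $\mathcal{G}_U$ index mutually independent subvectors. We prove this by induction on the size of $U$. If $U$ has at least two elements, let $A$ be the smallest node containing it, so that $U$ meets at least two children of $A$. If $A$ is not free, any two vertices in different children are adjacent, and $\mathcal{G}_U$ is connected. If $A$ is free, no edge joins different children, and the vectors $\Y_{U\cap C}$, $C\in\mathfrak{C}_A$, are mutually independent by (F4). The induction hypothesis applies to each $U\cap C$.

Under (b), take $U=I\cup I'\cup K$. The union of the components that meet $I$ has the form $I\cup K'$ with $K'\subseteq K$, which gives (c). Finally, (c) implies (a) by weak union.\qed

\subsection*{Proof of Proposition \ref{prop:free}}

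The first assertion holds because the members of $\mathcal{F}_A$ are determined by their factorial moments $\lambda^r(\abs{\bt_A})_{(r,c_A)}$, and $\nu_1(A)>0$. It fails if some $\mu_r$ is zero or infinite, which proves the last point. Otherwise it means that $\nu_{r+1}(A)/\nu_r(A)$ does not depend on $r\in\N$. For $\mathcal{L}=\mathcal{NB}(\alpha,q)$, by \eqref{eq:nu}, this ratio is a constant multiple of
$$\frac{\alpha+r}{\abs{\bt_A}+c_Ar}\prod_{k\ge1:\,c_{A_k}=1}\frac{\theta_{A_{k-1}}+r}{\abs{\bt_{A_k}}+r}.$$
A rational function is constant on $\N$ exactly when its zeros and poles cancel, which gives the stated condition. For a Poisson total, the factor $\alpha+r$ is absent, and comparing degrees forces $c_A=0$. Each remaining factor is strictly increasing in $r$, because $\theta_{A_{k-1}}<\abs{\bt_{A_k}}$. The product is thus constant if and only if it is empty.\qed

\subsection*{Proof of Proposition \ref{prop:cograph}}

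Marking the non-free nodes shows that $\mathcal{G}$ is a cograph. Conversely, take a partition tree with marked nodes and $\mathcal{L}=\mathcal{NB}(\alpha,q)$. We choose the splits from the root downward, so that each $N_A$ is negative binomial with some shape $\alpha_A$. At a marked node, use any multinomial split. This node is not free, since $N_A$ is not Poisson, and the subsums of its children are negative binomial with shape $\alpha_A$. At an unmarked node, use a Dirichlet-multinomial split with $\abs{\bt_A}=\alpha_A$. This node is free, and the subsums of its children are negative binomial by (F4).\qed

\subsection*{Proof of Theorem \ref{thm:undirected}}

By (F4), an internal child of a free node is free if and only if it is matched. The condition in (i) therefore says that all nodes containing both $i$ and $j$ are free. Among the nodes that are leaves or are not free, call the maximal ones \textit{blocks}. The blocks partition $\Omega$, and the condition says that $i$ and $j$ lie in different blocks. Repeated use of (F4) shows that the blocks index mutually independent subvectors, so the condition is sufficient. For (i), it remains to prove necessity.

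If $\mathcal{L}$ is unbounded, there is no hypergeometric split. Necessity is then \eqref{eq:crit} with $K=\Omega\setminus\{i,j\}$, since every node strictly containing $S=i\vee j$ has the form $i\vee k$ with $k\notin S$.

Suppose from now on that $M:=M_\Omega<\infty$. For a child $C$ of $A$, we have $M_C=\min(M_A,\theta_C)$ if $c_A=-1$, and $M_C=M_A$ otherwise. Thus all $M_A\ge1$, and $\sum_{C\in\mathfrak{C}_A}M_C\ge M_A$. Call $A$ \textit{tight} if equality holds, which happens exactly when $c_A=-1$ and $\abs{\bt_A}=M_A$. A child $C$ of a tight node has $M_C=\theta_C$, so an internal child of a tight node is tight if and only if it is matched.

Call $\y\in\N^J$ \textit{admissible} if $\abs{\y_A}\le M_A$ for every node $A$. By \eqref{eq:pmf}, $\PP(\Y=\y)>0$ if and only if $\y$ is admissible and $p(\abs{\y})>0$. Let $\be_i,\be_j$ be the unit vectors, and let $\mathcal{X}$ be the set of $\x\in\N^J$ such that $\x+\be_i$ and $\x+\be_j$ are admissible. This set is defined by the constraints $\abs{\x_A}\le M_A'$, where $M'_A=M_A-1$ if $A$ meets $\{i,j\}$ and $M_A'=M_A$ otherwise. Hence $\abs{\x}$ takes on $\mathcal{X}$ exactly the values $0,\dots,R_\Omega$, where $R_A=M'_A$ at the leaves and
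$$R_A=\min\Big(M'_A,\sum_{C\in\mathfrak{C}_A}R_C\Big),\qquad A\in\mathfrak{I}.$$
By induction, $R_A=M'_A$ when $A$ does not contain $S$. For $A\supseteq S$, we get $R_A=M_A-2$ if all nodes on the path from $S$ to $A$ are tight, and $R_A=M_A-1$ otherwise.

Assume that $Y_i\ind Y_j\mid\Y_{-\{i,j\}}$. Then, for every $\x\in\N^J$,
\begin{equation}\label{eq:cross}
\PP(\Y=\x)\,\PP(\Y=\x+\be_i+\be_j)=\PP(\Y=\x+\be_i)\,\PP(\Y=\x+\be_j).
\end{equation}
If some $\x\in\mathcal{X}$ had $\abs{\x}=M-1$, the left-hand side would vanish and the right-hand side would be positive. So all nodes containing $S$ are tight. Equivalently, $c_\Omega=-1$, $M=\abs{\bt_\Omega}$, and the other nodes containing $S$ are matched.

The factors of \eqref{eq:pmf} along the path from $S$ to $\Omega$ now telescope. For admissible $\y$,
$$\PP(\Y=\y)=h(\abs{\y})\prod_B\varphi_B(\y_B),\qquad h(n)=p(n)\Big/\binom{M}{n},$$
where $B$ ranges over the maximal nodes not containing $S$, and the factors $\varphi_B(\y_B)$ are positive. The indices $i$ and $j$ belong to different such nodes. For $\x\in\mathcal{X}$, tightness shows that $\x+\be_i+\be_j$ is admissible too. So \eqref{eq:cross} gives
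$$h(n)h(n+2)=h(n+1)^2,\qquad 0\le n\le M-2.$$
If $h(n)>0$ for some $0<n<M$, these relations force $h$ to be positive and geometric on $\{0,\dots,M\}$, that is, $\mathcal{L}=\mathcal{PS}^{[-1]}(M,q)$. Otherwise the distribution is degenerate. This proves (i), as well as the necessity of the matching condition in (ii).

Finally, consider a degenerate distribution satisfying the matching condition. Then $M=\abs{\bt_\Omega}$ and all nodes containing $S$ are tight. Let $C_i\ni i$ and $C_j\ni j$ be children of $S$. The pair $(N_{C_i},N_{C_j})$ equals $(0,0)$ if $N_\Omega=0$, and $(M_{C_i},M_{C_j})$ if $N_\Omega=M$. Hence $(Y_i,Y_j)$ is determined by $N_\Omega$ and $\Y_{-\{i,j\}}$. It is therefore a function of $\Y_{-\{i,j\}}$ alone, which gives conditional independence, unless the value $\Y_{-\{i,j\}}=\0$ is compatible with both totals. Since $M_{\{i\}}+M_{\{j\}}\le M_{C_i}+M_{C_j}\le M_S\le M$, this happens exactly when $p(0)>0$ and $M_{\{i\}}+M_{\{j\}}=M$. In that case, given $\Y_{-\{i,j\}}=\0$, the pair $(Y_i,Y_j)$ takes exactly the two values $(0,0)$ and $(M_{\{i\}},M_{\{j\}})$, so its components are dependent. This proves (ii).\qed

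\end{document}
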